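# FOLD: Rate-Optimal Replay Buffer Sampling via Class-Density Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replay buffer is often filled by drawing samples with probabilities given by a score. The PDAC method of Gao et al. scores a sample by its joint density, in order to reduce the Mean Squared Error (MSE) between the buffer-trained model and the Bayes-optimal model. We ask how much any score computed from density values can reduce this error. Consider $K$ classes, $s$-smooth densities in dimension $d$, and a buffer of size $N$. We first prove that no function of a sample's own density, however irregular, improves the minimax rate $N^{-2s/(2s+d)}$ of uniform sampling. We then let the score read the densities of all classes at the sample's input. On a dyadic Hölder class, the optimal rate becomes $N^{-\alpha}$ up to a logarithm, where
$$\alpha=\frac{2s}{2s+d-\min\{2s/K,\ d/(K-1)\}}.$$
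This is polynomially faster than uniform sampling for all $s,d,K$, and $\alpha=1$ for two classes when $s\ge d$. The rate is attained by an explicit score, FOLD, whose values stay within a constant factor of uniform. If $d\ge 2s(K-1)$, a score that uses only the class posterior suffices. The matching lower bound is topological.

**Index Terms:** Continual Learning, Coreset Selection, Minimax Rates, Analog Coding

## I. Introduction

Rehearsal-based Continual Learning (CL) protects a finished task by storing a few of its samples. Since the rest of the data is discarded, the rule that fills the buffer determines how accurately the task can be relearned. Score-based rules are attractive because they evaluate each sample once and need no optimization over subsets.

Gao et al. [1] measure the quality of such a rule by the MSE between the buffer-trained model and the Bayes-optimal model. From a local variance bound, they conclude that dense regions deserve priority. They compare resampling weights proportional to $1$, $p(z)$ and $1/p(z)$, and build PDAC on the second choice.

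These are three members of an infinite family, so it is natural to ask what the best member achieves. Moreover, PDAC fits a density model for every class but scores a sample only under the model of its own class. Would the other $K-1$ values help?

We answer both questions at the level of minimax exponents. The score may be any bounded measurable function and may change with $N$. The learner may be any procedure that knows the score function. This freedom matters because a rapidly varying score turns a small change in the distribution into a large change in the buffer. Our conclusion is that **a sample's own density cannot improve the exponent, whereas the vector of class densities always can**.

The contributions are as follows:

- We prove that no score based on a sample's own density beats uniform sampling by more than a constant factor in the worst case (Theorem IV.1).
- We prove a lower bound of order $N^{-\alpha}$ for all scores based on the class densities (Theorem IV.2).
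- We construct FOLD, which attains this bound up to a logarithm, also with estimated densities (Theorem V.1 and Corollary V.1).

## II. Related Works

### A. Score-Based Selection

Density-biased sampling goes back at least to Palmer and Faloutsos [2]. Sorscher et al. [3] showed that pruning can beat power-law scaling for a perceptron when the retained fraction shrinks. Kolossov et al. [4] and Dohmatob et al. [5] analyzed selection in parametric and high-dimensional linear models. On the negative side, Ayed and Hayou [6] showed that thresholding a score can make empirical risk minimization inconsistent, and [7] argues that fixed bounded reweighting preserves spectral exponents. These negative results concern specified learners, while our lower bounds cover every learner.

Two works are closest to our positive result. Fithian and Hastie [8] subsample by label and predicted probability and then correct the fit, gaining efficiency in logistic regression. Turner et al. [9] found the minimax rate of Hölder density estimation from an arbitrary $N$-subset of $n$ points. Its $L^2$ error contains the term $(N\log n)^{-s/d}$, attained by choosing the points jointly so that their positions spell a codeword. Our samples are drawn independently, and the score cannot see their positions. To our knowledge, the minimax rate under these constraints was not known.

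### B. Coding and Topological Tools

Folding a signal through a spare dimension to reduce noise is due to Shannon [10] and Kotel'nikov [11]. Codes that wind around tori appear in [12]. FOLD adapts these ideas to a channel whose gain is unknown, because sampling weights are normalized. Its last step uses tests between convex sets in the manner of Le Cam and Birgé [13].

The lower bounds combine Assouad's method [14] with Borsuk's theorem, Lebesgue's covering theorem, and a discrete argument in the spirit of Lévy's chord theorem. One step uses the random-grid idea of Federer and Fleming [15], in a form related to the width bounds of [16].

**Table I. Symbol Specifications**

| Symbol | Description |
|---|---|
| $K$, $k=K-1$ | Number of classes, dimension of the posterior |
| $\mathbf p(x)$, $f^*(x)$ | Vector of class densities, Bayes-optimal model |
| $g$, $\pi$, $q_p$ | Score, resampling weight, law of a buffer sample |
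| $N$, $\bar N$ | Buffer size, and $N/\log N$ |
| $\mathcal H\subset\mathcal D$ | Hölder class, dyadic Hölder class |

## III. Problem Formulation

We consider one task, with $\mathcal X=[0,1)^d$, $\mathcal Y=\{1,\dots,K\}$ and $K\ge2$. For a joint density $p$ on $\mathcal X\times\mathcal Y$, write
$$\mathbf p(x)=(p(x,y))_{y\in\mathcal Y},\qquad p_X(x)=\sum_y p(x,y),\qquad f^*=\mathbf p/p_X .$$

Fix $s,L>0$ and $0<a<1/K<b$. For $u:\mathcal X\to\mathbb R$, let
$$[u]=\sup_I\ \operatorname{side}(I)^{-s}\inf_{\deg P<s}\ \sup_I|u-P|,$$
where $P$ ranges over polynomials. We consider densities with $a\le p\le b$ and $[p(\cdot,y)]\le L$ for every $y$.

If $I$ ranges over all axis-parallel cubes in $\mathcal X$, we obtain the usual Hölder class $\mathcal H$. If $I$ ranges over half-open dyadic cubes, we obtain the larger **dyadic Hölder class** $\mathcal D$. It asks for smoothness inside each unit of a grid, at every resolution, and permits small jumps between units.

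A **score** is a bounded Borel map $g:[a,b]^K\to[0,\infty)^K$. It may depend on $N$, but not on $p$. It defines
$$\pi(x,y)=g_y(\mathbf p(x)),\qquad q_p=\frac{p\,\pi}{Z(p)},\qquad Z(p)=\sum_y\int p\,\pi\,dx .$$
On the class $\mathcal P\in\{\mathcal H,\mathcal D\}$ under study we require $\inf_{p\in\mathcal P}Z(p)>0$, with no quantitative bound.

The buffer $\mathcal M$ consists of $N$ independent draws from $q_p$. This is the law produced by rejection sampling from the data stream. It is also the limit of the multinomial resampling in [1] as the training set grows. Two subfamilies are of interest:

- **Own-density scores** have $\pi(x,y)=g_0(p(x,y))$ for a scalar function $g_0$. They include the three strategies above.
- **Confidence scores** depend only on $y$ and $f^*(x)$.

The minimax MSE of a score is
$$\mathcal R_N(g,\mathcal P)=\inf_{\hat f}\ \sup_{p\in\mathcal P}\ \mathbb E\int|\hat f_{\mathcal M}(x)-f^*(x)|^2\,p_X(x)\,dx .$$
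The learner $\hat f$ knows the function $g$. It sees only the stored pairs $(x,y)$, and not their scores.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the unweighted $L^2$ norm. The constants $c,C>0$ depend only on $(s,d,K,L,a,b)$, and $N$ exceeds a constant of the same kind.

## IV. The Limits of Density in Sample Selection

This section gives the two lower bounds. The Appendix contains all proofs.

### A. Reduction to Continuous Scores

A discontinuous score could map the digits of a density value to a weight in an arbitrary way. We first show that this freedom does not help.

Let $r=\frac12\min\{L,\ 1/K-a,\ b-1/K\}$. Let $V$ be either $\mathbb R^K$ or its sum-zero hyperplane $V_0$. Denote by $\mathcal P_V$ the set of $p\in\mathcal P$ such that $|p-1/K|\le r$, all seminorms are at most $L/2$, and $\mathbf p(x)\in\mathbf 1/K+V$ for all $x$.

**Proposition IV.1.** *For every score $g$ and every $N$, there is a continuous map $\bar w:\mathbf 1/K+V\to[0,\infty)^K$ with the following properties.*

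1. *For every $p\in\mathcal P_V$, the function $(x,y)\mapsto\bar w_y(\mathbf p(x))$ has positive integral. Call its normalization $\bar q_p$.*
2. *We have*
$$\mathcal R_N(g,\mathcal P)\ \ge\ Ka\,\inf_{\hat f}\sup_{p\in\mathcal P_V}\mathbb E_{\bar q_p^{\otimes N}}\|\hat f-f^*\|^2-N^{-2}.$$
3. *If $g$ is an own-density score and $V=\mathbb R^K$, then $\bar w_y(\mathbf t)=\bar w_0(t_y)$ for a continuous $\bar w_0>0$.*

**Remark.** A smooth density can ripple across a discontinuity of the score at a scale that $N$ samples cannot resolve. The learner then sees only a local average of the weights.

### B. Scores Based on a Sample's Own Density

**Theorem IV.1.** *Let $\mathcal P=\mathcal D$ and $K\ge2$, or let $\mathcal P=\mathcal H$ and $K\ge3$. Every own-density score satisfies*
$$\mathcal R_N(g,\mathcal P)\ge cN^{-2s/(2s+d)}.$$
*Uniform sampling has risk at most $CN^{-2s/(2s+d)}$.*

**Remark.** A continuous scalar function either repeats a value at two distant points or is coarsely monotone. In the first case, two different tasks produce the same buffer law. In the second, the function is nearly flat somewhere and amplifies nothing there. The theorem leaves room for constant-factor gains and for gains on particular distributions, so it is consistent with the experiments in [1].

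We obtain conclusion **(C1): no rule based on a sample's own density improves the worst-case exponent of uniform sampling.**

### C. Scores Based on All Class Densities

Let $k=K-1$. The exponent in the abstract can be written as
$$\alpha=\min\left\{\frac{2s}{d+2sk/(k+1)},\ \frac{2s}{2s+d(k-1)/k}\right\}.\tag{1}$$
For $n>1$, put $\delta_n=n^{-\alpha/2}$ and $\sigma_n=(n\delta_n^{d/s})^{-1/2}$. The inequality $\delta_n^k\ge\sigma_n^{k+1}$ says that $\alpha$ is at most the first entry of (1). The inequality $\delta_n^k\ge\sigma_n^{k-1}n^{-1/2}$ says that it is at most the second. One of them is an equality, so
$$\delta_n^k=\sigma_n^{k-1}\max\{\sigma_n^2,\ n^{-1/2}\}.\tag{2}$$
Also $\alpha\le1$ and $2s/(2s+d)<\alpha<2s/d$. Hence $\sigma_n\to0$ and $\sigma_n/\delta_n\to\infty$.

**Theorem IV.2.** *Every score satisfies $\mathcal R_N(g,\mathcal D)\ge cN^{-\alpha}$.*

**Remark.** Near an input $x$, the buffer displays $k$ label proportions and one sampling frequency. The score therefore maps a $k$-dimensional posterior into $k+1$ dimensions, where it is observed with noise $\sigma_N$. Counting volume would give only the constraint $\delta^k\gtrsim\sigma^{k+1}$, and only if all distant posteriors had to be $\sigma$-separated. However, smoothness forces this separation only for nearby posteriors.

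The missing constraint comes from constant posteriors. For these the frequency is normalized away, so the label proportions alone must separate them. Lemma A.2 combines the local and global constraints and yields both terms in (2).

## V. Rate-Optimal Sample Selection

We now construct a score and a learner that match Theorem IV.2.

### A. Encoding the Posterior via Folding

For two classes, the construction works like a clock. The label proportion in the buffer gives a coarse reading of the posterior. The sampling frequency follows a fast triangle wave in the posterior and gives a fine reading. With more classes, the other coordinates are wound around a torus.

Write $\bar\delta=\delta_{\bar N}$ and $\bar\sigma=\sigma_{\bar N}$. For a large constant $B\ge1$, set
$$v=\frac{\bar\sigma}{B\bar\delta},\qquad \delta=B^K\bar\delta,\qquad \ell=v^k\delta,\qquad W=v^{1-k},\qquad \beta=\frac1{8v}.$$
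By (2), for large $N$,
$$v\ge2,\qquad v^{k+1}\delta\le1,\qquad v\delta=B^k\bar\sigma,\qquad W\delta\ge\bar N^{-1/2}.\tag{3}$$

Fix a smooth embedding $\Phi$ of $(\mathbb R/\mathbb Z)^{k-1}\times[-1,4]$ into the set of probability vectors in $\mathbb R^K$ with entries at least $1/(2K)$. A collar of a small $(k-1)$-torus in $\mathbb R^k$ provides one. For $k=1$, take a segment. For $\theta\in[0,1]^k$, define
$$S(t)=t+\frac{\ell}{2\delta}\int_{-\delta}^{\delta}\Big\lfloor\frac{t+u}{\ell}\Big\rfloor du,\qquad \Lambda(\theta)=\sum_{j<k}\beta^{j-1}\theta_j+\beta^{k-1}S(\theta_k),$$
$$\rho(\theta)=\Phi\big(v\theta_1,\dots,v\theta_{k-1},\Lambda(\theta)\big),\qquad m(\theta)=1+v\operatorname{dist}(\theta_k,2\ell\mathbb Z),\qquad G=m\rho .$$
By (3), $2\delta\le\ell\le1/v$. Thus $S\in[-1,2]$ on $[0,1]$, $\Lambda\in[-1,4]$ and $m\in[1,2]$.

Let $\theta(x)$ denote the first $k$ coordinates of $f^*(x)$. The score FOLD and its confidence version CFOLD are
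$$\pi_{\rm FOLD}(x,y)=\frac{G_y(\theta(x))}{p(x,y)},\qquad \pi_{\rm CFOLD}(x,y)=\frac{G_y(\theta(x))}{f^*_y(x)}.$$
Both take values in $[c,C]$, so rejection sampling accepts a constant fraction of the stream. In both cases,
$$q_p(x,\cdot)=\nu(x)\,G(\theta(x)),\tag{4}$$
where the unknown gain is $\nu=1/Z$ for FOLD and $\nu=p_X/Z$ for CFOLD, and $Z\in[1,2]$.

### B. Learning from the Buffer with FOLD

Partition $\mathcal X$ into dyadic **cells** of side $h\asymp\bar\delta^{1/s}$. Group them into dyadic **blocks** of side $h_1$, where $h_1=1$ for FOLD and $h_1\asymp\bar\sigma^{1/s}$ for CFOLD. We use two kinds of $1/N$-nets in the supremum norm, each of size at most $N^C$:

- For a cell $I$, $\mathcal L_I$ is a net of the polynomial maps $I\to[0,1]^k$ of degree less than $s$.
- For a block $J$, $\mathcal N_J$ is a net of the polynomials of degree less than $s$ that are bounded by $2Kb$ on $J$.

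The learner decodes once for every candidate gain, and then uses fresh labels to choose among the results. The constant $C_*$ is fixed in the proof.

---

**Algorithm 1: Learning from a FOLD or CFOLD buffer**

Split $\mathcal M$ into halves, with empirical means $\mathbb P_1$ and $\mathbb P_2$. On each block $J$:

1. For each $\lambda\in\mathcal N_J$ and each cell $I\subset J$, let $\hat\theta_\lambda$ on $I$ be the $P\in\mathcal L_I$ minimizing
$$\int_I|\lambda G(P)|^2dx-2\,\mathbb P_1\big[\mathbf 1_I(x)\lambda(x)G_y(P(x))\big].$$
2. Let $\mathcal C_\lambda(x)$ be the convex hull of $\{\rho(\vartheta):\vartheta\in[0,1]^k,\ |\vartheta-\hat\theta_\lambda(x)|_\infty\le C_*\delta\}$.
3. For $\lambda,\lambda'\in\mathcal N_J$, take a closest pair $\mathbf c\in\mathcal C_\lambda(x)$, $\mathbf c'\in\mathcal C_{\lambda'}(x)$. Put $\mathbf u_{\lambda\lambda'}(x)=\mathbf c-\mathbf c'$. With $e_y$ the $y$-th unit vector, compute
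$$T_{\lambda\lambda'}=\mathbb P_2\big[\mathbf 1_J(x)\,\langle\mathbf u_{\lambda\lambda'}(x),\ e_y-(\mathbf c+\mathbf c')/2\rangle\big].$$
4. On $J$, set $\hat\theta=\hat\theta_{\hat\lambda}$, where $\hat\lambda$ maximizes $\min_{\lambda'}T_{\lambda\lambda'}$.

Return $\hat f=(\hat\theta,\ 1-\sum_j\hat\theta_j)$.

---

**Theorem V.1.** *For every $p\in\mathcal D$, Algorithm 1 applied to a FOLD buffer satisfies*
$$\|\hat f-f^*\|^2\le C(\log N/N)^{\alpha}$$
*with probability at least $1-N^{-4}$. The same holds for CFOLD if $d\ge2s(K-1)$. Consequently,*
$$cN^{-\alpha}\le\inf_g\mathcal R_N(g,\mathcal D)\le C(\log N/N)^\alpha .$$

**Remark.** Since $\mathcal H\subset\mathcal D$, the improvement also holds on the usual Hölder class. When $d\ge2s(K-1)$, the optimal exponent needs no knowledge of the input density $p_X$.

We obtain conclusion **(C2): comparing the class densities at an input improves the exponent to exactly $\alpha$.**

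### C. Adapting to Estimated Densities

**Corollary V.1.** *Let $p\in\mathcal D$. Suppose that the weights are computed from a fixed estimate $\tilde p\in\mathcal D$ with $\|\tilde p-p\|^2\le1/N$, while the data come from $p$. In both cases of Theorem V.1, the MSE is at most $C(\log N/N)^\alpha$.*

**Remark.** This is the accuracy scale of density estimation from order $N^{1+d/(2s)}$ points. The gain therefore does not rely on infinitely precise density values.

## VI. Comparison of Exponents

Our results are theoretical, and we report no experiments. Table II evaluates the proved exponents on $\mathcal D$. The gain is largest when tasks have few classes.

**Table II. Exponent of $1/N$ in the Minimax MSE**

| $(s,d,K)$ | Uniform | Best own-density score | Best score (FOLD) |
|---|---|---|---|
| $(1,2,2)$ | $1/2$ | $1/2$ | $2/3$ |
| $(2,2,2)$ | $2/3$ | $2/3$ | $1$ |
| $(2,1,3)$ | $4/5$ | $4/5$ | $8/9$ |
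| $(1,4,3)$ | $1/3$ | $1/3$ | $3/8$ |
| $(1,2,10)$ | $1/2$ | $1/2$ | $10/19$ |

## VII. Conclusion And Future Works

We determined the best MSE exponent that independent sampling can achieve from density values on the dyadic Hölder class. A sample's own density gives the exponent of uniform sampling. The vector of class densities gives the larger exponent $\alpha$.

Several points remain open. Theorem V.1 has a logarithmic gap. Theorem IV.2, and the case $K=2$ of Theorem IV.1, use jumps between dyadic units, and we have not proved them on $\mathcal H$. Rules based on ranks, such as keeping the $N$ densest samples, are outside our model. Finally, FOLD relies on a learner that inverts the score, and we do not know whether a trained network can realize the same gain.

## Appendix

### Proof of Proposition IV.1

Put $w_y(\mathbf t)=t_yg_y(\mathbf t)$, and extend $w$ to $\mathbb R^K$ by clipping each coordinate of $\mathbf t$ to $[a,b]$. Rescale $g$ so that $w_y\le1$. Then $Z(p)=\sum_y\int w_y(\mathbf p)$ is defined for every measurable $\mathbf p$. Let $z_0=\inf_{\mathcal P}Z>0$.

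*A random ripple.* Choose $\phi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\phi(t-j)^2=1$. For $M\ge3$, let $\gamma_1,\dots,\gamma_M$ be independent standard Gaussian vectors in $V$. Extend them by $\gamma_{j+M}=-\gamma_j$, and set
$$\xi(x)=\tau\sum_{j\in\mathbb Z}\gamma_j\,\phi(2Mx_1-j).$$
Each $\xi(x)$ has the law of $\tau\gamma_1$. Shifting $x_1$ by $1/2$ changes the sign of $\xi$, so $\int\xi=0$. Each $\xi(x)$ involves two consecutive indices modulo $M$, and the pairs $(x,x')$ that share an index have measure at most $3/M$.

The event $E=\{\max_j|\gamma_j|\le M\}$ has probability tending to $1$. Choose $\tau=\tau_M>0$ so small that, on $E$, we have $\sup|\xi|\le\min\{r,1/M\}$ and every coordinate of $\xi$ has Hölder seminorm at most $L/2$. Then $p+\xi\in\mathcal P$ on $E$, for all $p\in\mathcal P_V$.

Define $\bar w(\mathbf t)=\mathbb E\,w(\mathbf t+\tau\gamma_1)$, which is continuous on $\mathbf 1/K+V$. For large $M$,
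$$\bar Z:=\sum_y\int\bar w_y(\mathbf p)=\mathbb E\,Z(p+\xi)\ge z_0/2,\qquad \operatorname{Var}Z(p+\xi)\le3K^2/M.$$
This proves part 1. It also proves part 3, since a Gaussian convolution of a nonnegative function is either positive everywhere or identically zero.

*Comparison of buffers.* On $(\mathcal X\times\mathcal Y)^N$, consider
$$Q_\xi=\bar Z^{-N}\prod_{i=1}^N w_{y_i}\big(\mathbf p(x_i)+\xi(x_i)\big)\le(2/z_0)^N .$$
On $E$, its $L^1$ distance from $q_{p+\xi}^{\otimes N}$ is $|(Z(p+\xi)/\bar Z)^N-1|$. By the variance bound, the mean of this quantity tends to $0$ as $M\to\infty$. By independence, $\mathbb EQ_\xi=\bar q_p^{\otimes N}$ outside a set of measure at most $3N^2K^N/M$.

Hence the total variation distance between $\mathbb E[q_{p+\xi}^{\otimes N}\mid E]$ and $\bar q_p^{\otimes N}$ tends to $0$, uniformly in $p\in\mathcal P_V$. On $E$, the posteriors of $p$ and $p+\xi$ differ by at most $C/M$.

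We may restrict to simplex-valued learners, whose losses are bounded. The unweighted risk of such a learner under $\bar q_p$ is then at most its worst unweighted risk on $\mathcal P$, plus a term that tends to $0$ uniformly. Since $p_X\ge Ka$, part 2 follows for large $M$. ∎

### Relevant Lemmas and Proofs

We use four classical facts.

- **(F1)** The Brouwer degree is homotopy invariant and additive, and satisfies excision. It is constant on connected sets that avoid the image of the boundary, and a value of nonzero degree is attained. An odd continuous map from a ball in $\mathbb R^k$ to $\mathbb R^k$ with no zero on the boundary has odd degree at $0$ [17, Ch. 1].
- **(F2)** A continuous map from a $k$-cube to a compact polyhedron of dimension less than $k$ identifies two points on opposite faces. This follows from Lebesgue's covering theorem [18, Ch. IV] by pulling back arbitrarily fine closed covers of multiplicity at most $k$.
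- **(F3)** A polynomial of degree less than $s$ that is bounded by $1$ on half the volume of a cube is bounded by $C$ on the cube [19].
- **(F4)** Let $|\psi|\le C$ and $\mathbb E\psi^2\le CU$. By Bernstein's inequality, for each fixed $A$, the mean of $\psi$ over half the buffer is within $U/16+C_A/\bar N$ of $\mathbb E\psi$ with probability at least $1-N^{-A}$.

**Lemma A.1 (Assouad).** *For $\omega\in\{0,1\}^M$, let $F_\omega\ge0$ be functions on $\mathcal X\times\mathcal Y$ with integrals at least $z>0$, and let $f_\omega$ be targets. Let $I_1,\dots,I_M\subset\mathcal X$ be disjoint. Suppose that, whenever $\omega,\omega'$ differ only in coordinate $j$,*
$$\|\sqrt{F_\omega}-\sqrt{F_{\omega'}}\|^2\le Az/N,\qquad \int_{I_j}|f_\omega-f_{\omega'}|^2\ge\kappa .$$
*If $N\ge4A$, every estimator based on $N$ draws from $F_\omega/\int F_\omega$ has $\max_\omega\mathbb E\|\hat f-f_\omega\|^2\ge e^{-8A}M\kappa/8$.*

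*Proof.* After normalization, the square roots of neighboring densities are at squared distance at most $4A/N$. By Le Cam's inequality, the minimum of the two product densities has integral at least $\frac12(1-2A/N)^{2N}\ge\frac12e^{-8A}$. For any estimate, the two losses on $I_j$ sum to at least $\kappa/2$. Average over $\omega$ and sum over $j$. ∎

**Lemma A.2 (Folding inequality).** *Let $\Omega\subset\mathbb R^k$ be a closed ball of radius $r$. Let $\rho:\Omega\to\mathbb R^k$ and $m:\Omega\to[0,1]$ be any continuous maps with $|\rho|\le1$. Let $\delta>0$ and $\epsilon,\sigma\in(0,1]$. Suppose that:*

*(i) $|\eta-\eta'|\ge\delta$ implies $|\rho(\eta)-\rho(\eta')|\ge\epsilon$;*

*(ii) $\delta\le|\eta-\eta'|\le3\sqrt k\,\delta$ implies $|\rho(\eta)-\rho(\eta')|+|m(\eta)-m(\eta')|\ge\sigma$.*

*Then $\delta^k\ge c\,\sigma^{k-1}\max\{\sigma^2,\epsilon\}$.*

*Proof.* **Step 1: connected sets with small image are thin.** Let $A\subset\Omega$ be open and connected, with $\operatorname{diam}\rho(A)\le\sigma/2$. Call $\lfloor2m(\eta)/\sigma\rfloor$ the level of $\eta$. By (ii), two points of $A$ with equal levels cannot be at a distance in $[\delta,3\delta]$. We claim that their distance is less than $\delta$.

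Join them by a chain $\eta_0,\dots,\eta_n$ in $A$ whose steps have length less than $\delta$ and change the level by at most one. We show by induction on $j-i$ that equal levels at $\eta_i,\eta_j$ imply $|\eta_i-\eta_j|<\delta$. This is clear for $j-i\le1$. Otherwise there are two cases.

- If an intermediate point has the same level, induction gives $|\eta_i-\eta_j|<2\delta$.
- If not, all intermediate levels lie on one side of this level. Then $\eta_{i+1}$ and $\eta_{j-1}$ have equal levels, and induction gives $|\eta_i-\eta_j|<3\delta$.

In both cases the forbidden range forces $|\eta_i-\eta_j|<\delta$.

Thus $A$ is a union of at most $3/\sigma$ sets of diameter at most $\delta$. Since $A$ is connected, $\operatorname{diam}A\le3\delta/\sigma$. Its $\delta$-neighborhood has volume at most $C\delta^k/\sigma$.

**Step 2: $\delta^k\ge c\sigma^{k+1}$.** We may assume $\delta<r\sigma/16$, since otherwise the claim is immediate. Let $\Omega'$ be the concentric ball of radius $r/2$. Fix $\eta_0\in\Omega'$, and let $O$ be the open ball of radius $\sigma/4$ about $\rho(\eta_0)$.

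For $|u|\le\delta$ and $0\le t\le1/2$, consider
$$\rho(\eta_0+(1-t)u)-\rho(\eta_0-tu).$$
By (i), this does not vanish when $|u|=\delta$. At $t=1/2$ it is odd in $u$. By (F1), $\rho$ has odd degree at $\rho(\eta_0)$ on the open $\delta$-ball about $\eta_0$. By (i), that ball contains the whole fiber of $\rho(\eta_0)$.

This compact fiber meets finitely many components of $\rho^{-1}(O)\cap\operatorname{int}\Omega$. By Step 1, each of them lies within $4\delta/\sigma<r/4$ of $\eta_0$. Its closure is therefore interior to $\Omega$, so its boundary is mapped outside $O$. By excision and additivity, one such component $A$ has nonzero degree at $\rho(\eta_0)$, and hence at every point of $O$. Thus $\rho(A)=O$.

By (i), all of $\rho^{-1}(O)$ now lies within $\delta$ of $A$, and so has volume at most $C\delta^k/\sigma$. The set $\rho(\Omega')$ is covered by $C\sigma^{-k}$ such balls $O$. Therefore $\operatorname{vol}\Omega'\le C\delta^k\sigma^{-k-1}$.

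**Step 3: $\delta^k\ge c\,\epsilon\sigma^{k-1}$.** We may assume that $\delta$ is below a small constant. Then $\Omega$ contains $c\delta^{-k}$ closed cubes of side $\delta$ at mutual distance at least $\delta$.

Choose a maximal $\epsilon$-separated set in the image of each cube. By (i), the union of these sets is $\epsilon$-separated, so it has at most $C\epsilon^{-k}$ points. Hence, for some cube $Q$, the image $\rho(Q)$ is covered by $n\le C(\delta/\epsilon)^k$ balls of radius $\epsilon$.

Put $\lambda=\sigma/(4\sqrt k)$. It suffices to prove
$$nk(2\epsilon/\lambda)^{k-1}\ge1 .$$
Suppose not, which forces $k\ge2$. Shift the grid $\lambda\mathbb Z^k$ uniformly at random. Its $1$-skeleton consists of the points with at least $k-1$ coordinates equal to grid values. It meets a given $\epsilon$-ball with probability at most $k(2\epsilon/\lambda)^{k-1}$. For some shift it therefore misses $\rho(Q)$.

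By compactness, there is $\tau>0$ such that every point of $\rho(Q)$ has two coordinates at distance at least $\tau$ from the grid values. In each coordinate, apply a continuous map that moves points by at most $\lambda$ and sends all such values to the midpoint of their grid interval. Call the resulting map $\chi$.

Every point of $\chi(\rho(Q))$ has two coordinates at midpoints. So $(\chi\circ\rho,m)$ maps $Q$ into a compact polyhedron of dimension $k-1$. By (F2), it identifies two points at a distance in $[\delta,\sqrt k\delta]$. Their $m$-values agree, and their $\rho$-values differ by at most $2\sqrt k\lambda=\sigma/2$. This contradicts (ii). ∎

**Lemma A.3 (Properties of the code).** *The maps of Section V-A satisfy the following, with constants independent of $B$.*

*(a) $|G(\theta)-G(\theta')|\le Cv|\theta-\theta'|$.*

*(b) If $|G(\theta)-G(\theta')|\le c\,v\delta$, then $|\theta-\theta'|\le C\delta$.*

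*(c) $|\rho(\theta)-\rho(\theta')|\ge cW|\theta-\theta'|$.*

*(d) For an axis-parallel box $R\subset[0,1]^k$, the convex hull of $\rho(R)$ lies within $C(v\operatorname{diam}R)^2$ of $\rho(R)$.*

*Proof.* The function $S$ has slope $1+\ell/(2\delta)$ on the ramps $[i\ell-\delta,i\ell+\delta]$, $i\in\mathbb Z$, and slope $1$ elsewhere. Since $W\ell=v\delta$, the function $\Lambda$ is $Cv$-Lipschitz. This gives (a).

Write $\Delta=\theta-\theta'$, $\Delta S=S(\theta_k)-S(\theta'_k)$ and $e=|\rho(\theta)-\rho(\theta')|$. For $j<k$, let $n_j$ be an integer nearest to $v\Delta_j$. Since $\Phi$ is bi-Lipschitz,
$$|v\Delta_j-n_j|\le Ce,\qquad \Big|\sum_{j<k}\beta^{j-1}n_j/v+\beta^{k-1}\Delta S\Big|\le Ce .$$
Suppose that $j$ is the first index with $n_j\ne0$. Its term in the sum has size at least $8\beta^j$. The later terms total at most $3\beta^j/(1-\beta)\le4\beta^j$. Hence $Ce\ge4\beta^{k-1}$. We conclude that
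$$e\ge cW,\qquad\text{or}\qquad |\Delta_j|\le Ce/v\ \ (j<k)\ \text{ and }\ |\Delta S|\le Ce/W.\tag{5}$$
Since $|\Delta|\le\sqrt k$, $|\Delta_k|\le|\Delta S|$ and $W\le v$, either alternative gives (c).

For (b), note that $m=\sum_yG_y$ and $\rho=G/m$. So $e$ and $|m(\theta)-m(\theta')|$ are at most a small multiple of $v\delta=W\ell\le W$. The second alternative of (5) must hold. It gives $|\Delta_j|\le\delta$ for $j<k$, and $|\Delta S|<\ell$.

The interval between $\theta_k$ and $\theta'_k$ therefore contains no whole ramp. After $\delta$ is removed from each end, it contains no multiple of $\ell$, so $m$ has constant slope $\pm v$ there. Thus $|m(\theta)-m(\theta')|\ge v(|\Delta_k|-4\delta)$, and $|\Delta_k|\le5\delta$.

For (d), the image of $R$ under $\theta\mapsto(v\theta_1,\dots,v\theta_{k-1},\Lambda(\theta))$ is a linear image of a box, because $S$ is continuous and increasing. It is therefore convex, and has diameter at most $Cv\operatorname{diam}R$. The periodic lift of $\Phi$ has bounded second derivatives. By Taylor's theorem, a convex combination of its values on this set is within $C(v\operatorname{diam}R)^2$ of its value at the barycenter. ∎

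**Lemma A.4.** *Let $p\in\mathcal D$. On every dyadic cube of side $h\le c$, the map $\theta(\cdot)$ is within $Ch^s$ of a polynomial map of degree less than $s$ with values in $[0,1]^k$.*

*Proof.* Let $P_{I,y}$ be a best approximation to $p(\cdot,y)$ on a dyadic cube $I$. If $I$ has side $t$, then $P_{I,y}$ differs on $I$ from the polynomial of its parent by at most $Ct^s$. By equivalence of norms, their derivatives of order $j$ differ there by at most $Ct^{s-j}$.

For $j<s$ these bounds are summable over the ancestors of $I$, and higher derivatives vanish. So all derivatives of $P_{I,y}$ are bounded by $C$ on $I$.

For $I$ of small side $h$, the ratio $P_{I,y}/\sum_{y'}P_{I,y'}$ is within $Ch^s$ of $f^*_y$ and has bounded derivatives of order $\lceil s\rceil$. Take its Taylor polynomial of degree $\lceil s\rceil-1$. Its values lie in $[0,1]$ because $f_y^*$ is bounded away from $0$ and $1$. ∎

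### Proof of Theorem IV.1

For uniform sampling, estimate $p$ by the orthogonal projection estimator onto piecewise polynomials of degree less than $s$, on a dyadic grid of side $h\asymp N^{-1/(2s+d)}$. Its squared error is at most $C(h^{2s}+1/(Nh^d))$. Clipping to $[a,b]$ and normalizing over labels gives the upper bound.

For the lower bound, apply Proposition IV.1 with $V=\mathbb R^K$. Put $t_0=1/K$, $T=[t_0-r/2,t_0+r/2]$ and $\delta=N^{-s/(2s+d)}$. It suffices to show that the minimax risk under $\bar q_p$ is at least $c\delta^2$.

**Case 1: $\bar w_0(t)=\bar w_0(t')$ for some $t,t'\in T$ with $|t-t'|\ge\delta$.**

If $K\ge3$, take the constant density $\mathbf p=(t,t',t'',\dots,t'')$ with $t''=(1-t-t')/(K-2)$. Compare it with the density obtained by swapping its first two entries.

If $K=2$ and $\mathcal P=\mathcal D$, let $p(\cdot,1)$ equal $t$ on $\{x_1<1/2\}$ and $t'$ elsewhere, and let $p(\cdot,2)=1-(t+t')/2$. Compare it with the density obtained by swapping $t$ and $t'$.

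In each case the two densities lie in $\mathcal P_V$ and have the same $\bar q_p$. Their posteriors are at distance at least $c\delta$, so the risk is at least $c\delta^2$.

**Case 2: there is no such pair.** By continuity, $\bar w_0(t')-\bar w_0(t)$ has constant sign on the convex set $\{(t,t')\in T^2:t'\ge t+\delta\}$. Let $\iota\in\{\pm1\}$ be this sign, and put
$$\psi(\tau)=\sqrt{\bar w_0(t_0+\iota\tau)/\bar w_0(t_0)},\qquad|\tau|\le r/2 .$$
Then $\psi(\tau')>\psi(\tau)$ whenever $\tau'\ge\tau+\delta$. In particular, $\psi\le1$ on $[-r/2,-r/4]$ and $\psi\ge1$ on $[r/4,r/2]$.

Place $\lfloor r/(16\delta)\rfloor$ consecutive intervals of length $4\delta$ in $[-r/2,-r/4]$. The increments of $\psi$ over them sum to at most $1$. So one interval, with center $\tau$, has increment at most $C\delta$. On $[\tau-\delta,\tau+\delta]$, the function $\psi$ lies between $\psi(\tau-2\delta)$ and $\psi(\tau+2\delta)$. Its oscillation there is at most $C\delta$.

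Let $h=1/\lceil N^{1/(2s+d)}\rceil$, and let $x^{(j)}$ be the lower corners of the grid cubes of side $h$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $|\phi|\le1$. Define
$$p_\omega(x,1)=t_0+\iota\tau+c_1\delta\sum_j\omega_j\,\phi\big((x-x^{(j)})/h\big),\qquad p_\omega(x,2)=t_0-\iota\tau,$$
and $p_\omega(x,y)=t_0$ for $y>2$. For a small constant $c_1$, these densities lie in $\mathcal H_V\subset\mathcal D_V$.

Let $F_\omega=\bar w_0(p_\omega)$. Label $2$ alone gives $\int F_\omega\ge z:=\bar w_0(t_0)$. Neighbors satisfy
$$\|\sqrt{F_\omega}-\sqrt{F_{\omega'}}\|^2\le Cz\delta^2h^d\le Cz/N .$$
Lemma A.1 with $M=h^{-d}$ and $\kappa=c\delta^2h^d$ completes the proof. ∎

### Proof of Theorem IV.2

Apply Proposition IV.1 with $V=V_0$. On $\mathcal D_V$ we have $p_X=1$ and $f^*=\mathbf p$. Let $\Omega$ be the closed ball of radius $r$ about $\mathbf 1/K$ in $\mathbf 1/K+V_0$.

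Applied to constant densities, part 1 of the proposition shows that $\sum_y\bar w_y>0$ on $\Omega$. Rescale $\bar w$ so that this sum has maximum $1$ on $\Omega$, attained at $\eta^*$. Define
$$m=\Big(\sum_y\bar w_y\Big)^{1/2},\qquad \varrho=\big(\sqrt{\bar w_y}/m\big)_{y},\qquad \rho=\Pi\varrho,$$
where $\Pi$ is the orthogonal projection onto $V_0\cong\mathbb R^k$.

The vector $\varrho$ is a nonnegative unit vector, so its component along $\mathbf 1/\sqrt K$ equals $\sqrt{1-|\rho|^2}\ge K^{-1/2}$. Writing primes for values at a second point, we obtain
$$|\varrho-\varrho'|\le C|\rho-\rho'|,\qquad |m\varrho-m'\varrho'|\le C\big(|\rho-\rho'|+|m-m'|\big).\tag{6}$$

Take $\delta=c_0\delta_N$, $\sigma=\sigma_N$ and $\epsilon=N^{-1/2}$. By (2), the conclusion of Lemma A.2 is false when the constant $c_0$ is small. Hence one of its hypotheses fails for some pair $\eta,\eta'$.

**If (i) fails,** take the constant densities $\eta$ and $\eta'$. The square roots of their buffer densities are $\varrho(\eta)$ and $\varrho(\eta')$. By (6), these are at squared distance at most $C/N$. Lemma A.1 with $M=1$ gives risk at least $c\delta^2$.

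**If (ii) fails,** let $h$ be the smallest dyadic length with $Lh^s/2\ge3\sqrt k\delta$. Set $\mathbf p_\omega=\eta^*$ on $\{x_1<1/2\}$. On each of the $M=h^{-d}/2$ remaining cubes of side $h$, set $\mathbf p_\omega$ equal to $\eta$ or $\eta'$ according to $\omega_j$.

These densities lie in $\mathcal D_V$. Indeed, they are constant on dyadic cubes of side at most $h$. They oscillate by at most $Lh^s/2$ on larger proper dyadic cubes. On $\mathcal X$ they are within $r\le L/2$ of a constant.

The weights $F_\omega=\bar w(\mathbf p_\omega)$ have integral at least $1/2$. By (6), neighbors satisfy
$$\|\sqrt{F_\omega}-\sqrt{F_{\omega'}}\|^2\le Ch^d\sigma_N^2\le C/N .$$
Lemma A.1 with $\kappa=\delta^2h^d$ again gives risk at least $c\delta^2$.

In both cases, $\mathcal R_N(g,\mathcal D)\ge cN^{-\alpha}-N^{-2}$. Since $\alpha\le1$, the theorem follows. ∎

### Proof of Theorem V.1

By Lemma A.4, each $\mathcal L_I$ contains a $P^*$ with $|P^*-\theta|\le C\bar\delta$ on $I$. Each $\mathcal N_J$ contains a $\lambda^*\ge c$ with $|\lambda^*-\nu|\le C\bar\sigma$ on $J$. For FOLD this holds because $\nu$ is constant. For CFOLD it holds because $p_X$ is within $KLh_1^s$ of a polynomial on $J$.

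**Step 1: the right gain decodes correctly.** Constants in this step do not depend on $B$. On a cell $I$, put $F_P(x,y)=\lambda^*(x)G_y(P(x))$, and let $\|\cdot\|_I$ be the $L^2$ norm on $I\times\mathcal Y$. By (4) and Lemma A.3(a),
$$\|F_{P^*}-q_p\|_I^2\le Ch^d(\bar\sigma+v\bar\delta)^2\le Ch^d\bar\sigma^2 .$$

Apply (F4) to $(F_P-F_{P^*})\mathbf 1_I$, with a union bound over all $I$ and $P$. With probability at least $1-N^{-5}$, the minimizer $\hat P$ in line 1 satisfies, on every cell,
$$\|F_{\hat P}-q_p\|_I^2\le\|F_{P^*}-q_p\|_I^2+\tfrac18\|F_{\hat P}-F_{P^*}\|_I^2+C/\bar N .$$
Since $1/\bar N\asymp h^d\bar\sigma^2$, the triangle inequality gives $\|F_{\hat P}-F_{P^*}\|_I^2\le Ch^d\bar\sigma^2$. By Markov's inequality, $|G(\hat P)-G(P^*)|\le C\bar\sigma$ on at least half of $I$.

Recall that $v\delta=B^k\bar\sigma$. Fix $B$ so large that Lemma A.3(b) applies on this half. Then $|\hat P-P^*|\le C\delta$ there, and by (F3) on all of $I$. Hence there is a constant $C_*$ such that, on every block,
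$$\sup_J|\hat\theta_{\lambda^*}-\theta|\le C_*\delta.\tag{7}$$

**Step 2: the labels select a good gain.** Condition on a first half of the buffer for which (7) holds.

For a closest pair in line 3, $\mathbf u=\mathbf c-\mathbf c'$ is the unique shortest vector of the compact convex set $\mathcal C_\lambda-\mathcal C_{\lambda'}$. The point $\mathbf c$ minimizes $\langle\mathbf u,\cdot\rangle$ on $\mathcal C_\lambda$, and $\mathbf c'$ maximizes it on $\mathcal C_{\lambda'}$. So $T_{\lambda\lambda'}$ does not depend on the choice of pair, and $T_{\lambda'\lambda}=-T_{\lambda\lambda'}$.

By (4) and (7), the label of a buffer sample at $x\in J$ has law $\rho(\theta(x))\in\mathcal C_{\lambda^*}(x)$. The summand of $T_{\lambda^*\lambda}$ therefore has conditional mean at least $|\mathbf u_{\lambda^*\lambda}(x)|^2/2$. Its absolute value is at most $\sqrt2\,|\mathbf u_{\lambda^*\lambda}(x)|$. By (F4), with probability at least $1-N^{-5}$, for all $J$ and $\lambda$,
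$$T_{\lambda^*\lambda}\ge\tfrac14\,\mathbb E\big[\mathbf 1_J|\mathbf u_{\lambda^*\lambda}|^2\big]-C/\bar N.\tag{8}$$

The choice of $\hat\lambda$ gives $T_{\hat\lambda\lambda^*}\ge\min_\lambda T_{\lambda^*\lambda}\ge-C/\bar N$. Thus $T_{\lambda^*\hat\lambda}\le C/\bar N$. Since $q_p\ge c$, inequality (8) yields
$$\int_J|\mathbf u_{\lambda^*\hat\lambda}|^2dx\le C/\bar N .$$

**Step 3: the error bound.** By Lemma A.3(c) and (d), at every $x\in J$,
$$|\mathbf u_{\lambda^*\hat\lambda}|\ge cW\big(|\hat\theta_{\hat\lambda}-\hat\theta_{\lambda^*}|-C\delta\big)-C(v\delta)^2 .$$
By (3), $(v\delta)^2\le W\delta$. Together with (7), this gives $|\hat\theta-\theta|\le C\delta+C|\mathbf u_{\lambda^*\hat\lambda}|/W$. Summing over the $h_1^{-d}$ blocks,
$$\|\hat f-f^*\|^2\le C\delta^2+\frac{C}{\bar Nh_1^dW^2}.$$

For FOLD, $h_1=1$, and the last term is at most $C\delta^2$ by (3). For CFOLD,
$$\bar Nh_1^d\asymp\bar\sigma^{-2}(\bar\sigma/\bar\delta)^{d/s}\asymp\delta^{-2}v^{d/s-2}.$$
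The last term is then at most $C\delta^2v^{2k-d/s}$, which is at most $C\delta^2$ when $d\ge2sk$.

Finally, $\delta^2\asymp(\log N/N)^\alpha$, and the failure probability is at most $2N^{-5}\le N^{-4}$. Since $\hat f$ and $p_X$ are bounded, the same bound holds for the MSE. Theorem IV.2 supplies the lower bound. ∎

### Proof of Corollary V.1

Let $\tilde\pi$ be the weights computed from $\tilde p$. The buffer is drawn from $\tilde q\propto p\tilde\pi$, whereas $q_{\tilde p}\propto\tilde p\tilde\pi$. All these functions lie in $[c,C]$, so
$$\chi^2(\tilde q\,\|\,q_{\tilde p})\le C\|\tilde p-p\|^2\le C/N .$$
By the Cauchy–Schwarz inequality, the failure event of Theorem V.1 for $\tilde p$ has $\tilde q^{\otimes N}$-probability at most
$$\big((1+C/N)^NN^{-4}\big)^{1/2}\le CN^{-2}.$$
Outside this event, $\hat f$ is within squared distance $C(\log N/N)^\alpha$ of the posterior of $\tilde p$. That posterior is within squared distance $C/N$ of $f^*$. Since $\alpha\le1$, the claim follows. ∎
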